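# A Short Convergence Proof for Dykstra's Algorithm with Bregman Projections

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Bregman, Censor and Reich for Dykstra's algorithm with Bregman projections in $R^n$. The hypotheses are theirs. The objective is a Bregman function of Legendre type with an interior minimum point, every constraint set meets the interior of its domain, the control is almost cyclic, and some feasible point lies in the relative interior of every non-polyhedral constraint set. The original proof bounds certain parts of the dual variables. We replace these bounds by a sign argument, based on the observation that one fixed direction is feasible for all the sets near a cluster point.

*Keywords:* Bregman projection, Dykstra's algorithm, feasible direction

*2020 Mathematics Subject Classification:* 47N10, 65K05, 90C25

## 1. Introduction

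Dykstra's algorithm computes the projection of a point onto an intersection of closed convex sets while handling only one set at a time. It stores a correction vector for each set and uses it on its next visit to that set. The method is due to Dykstra [7] and Boyle and Dykstra [2]. Han [9] and Gaffke and Mathar [8] studied it through duality.

Censor and Reich [6] replaced the orthogonal projections by Bregman projections and proved convergence for half-spaces. Bauschke and Lewis [1] treated general closed convex sets, and another convergence result follows from the dual ascent framework of Tseng [13]. Both of these require a co-finite objective and a feasible point in the interior of its domain. More recently, Pinto and Pischke [11] obtained quantitative and infinite-dimensional results.

Bregman, Censor and Reich [4] viewed the algorithm as an extension of Bregman's method [3] for linear constraints. Their Theorem 3.1 needs no co-finiteness, allows almost cyclic control, and permits the whole feasible set to lie on the boundary of the domain. We know of no proof in this generality other than theirs. The difficulty is that the correction vectors may be unbounded. It is overcome in [4] by two separate estimates, one using an orthogonal decomposition and the other linear programming duality.

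We prove the same theorem, under the same hypotheses, without estimating the correction vectors. Each of them is an outer normal to its set, so its inner product with a feasible direction is nonpositive, whatever its length. It therefore suffices to find one suitable direction that is feasible for all the sets at the points where they were last visited. The elementary Lemma 2.3 supplies it.

Section 2 contains the assumptions, the algorithm and two lemmas. The theorem is proved in Section 3. Section 4 compares the proof with earlier ones and identifies what is borrowed from them.

We write int, ri and aff for the interior, relative interior and affine hull. A set is *polyhedral* if it is the intersection of finitely many closed half-spaces. Only two results are quoted, both from Rockafellar [12].

**(R1)** If $K$ is convex, $y\in K$, $\bar y\in\operatorname{ri}K$ and $0<\varepsilon\le 1$, then $(1-\varepsilon)y+\varepsilon\bar y\in\operatorname{ri}K$ [12, Theorem 6.1].

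**(R2)** If a closed proper convex function has one nonempty bounded lower level set, then all its lower level sets are bounded [12, Corollary 8.7.1].

## 2. The algorithm and two preliminary lemmas

The setting is that of [4, Section 2]. Let $f$ be a closed proper convex function on $R^n$ whose domain is closed and has nonempty interior $S$. We suppose that $f$ is strictly convex and continuous on $\operatorname{dom}f$, and differentiable on $S$. The Bregman distance
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad y\in\operatorname{dom}f,\ x\in S,$$
is then nonnegative, and vanishes exactly when $y=x$. We impose five further conditions.

**D1** The set $\{x\in S\mid D_f(y,x)\le\alpha\}$ is bounded whenever $y\in\operatorname{dom}f$ and $\alpha\in R$.

**D2** A bounded sequence $\{z^k\}\subseteq\operatorname{dom}f$ converges to $x^*$ whenever there are points $x^k\in S$ with $x^k\to x^*$ and $D_f(z^k,x^k)\to0$.

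**D3** $D_f(x^*,x^k)\to0$ whenever $x^k\in S$ and $x^k\to x^*$.

**D4** The gradient of $f$ vanishes at some point $x^0\in S$.

**D5** For each boundary point $u$ of $\operatorname{dom}f$ and each $w\in S$,
$$\lim_{\lambda\downarrow0}\,\langle\nabla f(u+\lambda(w-u)),w-u\rangle=-\infty .$$

Conditions **D1**–**D3** make $f$ a Bregman function in the sense of Censor and Lent [5], and **D5** says that it is Legendre.

Let $I=\{1,\dots,m\}$, and let $C_i$, $i\in I$, be closed convex subsets of $R^n$, each of which meets $S$. Their intersection $C$ is assumed to meet $\operatorname{dom}f$, but it need not meet $S$. The problem is
$$\min\{f(x)\mid x\in C\cap\operatorname{dom}f\},\tag{2.1}$$
and the points of $C\cap\operatorname{dom}f$ are called *feasible*.

**Algorithm 2.1** ([4, Algorithm 2.4]).

1. **Initialization.** Take $x^0$ from **D4**, and let $a_i^0=0\in R^n$ and $\alpha_i^0=0$ for all $i\in I$.

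2. **Iterative step.** With $i=i_k$, let $x^{k+1}$ minimize
$$F_k(x)=f(x)-\langle\nabla f(x^k)+a_i^k,x\rangle$$
over $C_i\cap\operatorname{dom}f$, and put
$$a_i^{k+1}=a_i^k+\nabla f(x^k)-\nabla f(x^{k+1}),\qquad \alpha_i^{k+1}=\langle a_i^{k+1},x^{k+1}\rangle.\tag{2.2}$$
The pairs $(a_j^k,\alpha_j^k)$ with $j\ne i_k$ are carried over unchanged.

3. **Control sequence.** The indices $i_k\in I$ are *almost cyclic*: for some fixed integer $T$ and every $k\ge1$, each element of $I$ occurs among $i_k,\dots,i_{k+T-1}$.

We record each pair $(a_i^k,\alpha_i^k)$ by its *slack*, the affine function
$$s_i^k(y)=\alpha_i^k-\langle a_i^k,y\rangle .$$
By (2.2), $s_{i_k}^{k+1}(x^{k+1})=0$. Also by (2.2), an iterative step does not change $\nabla f(x^k)+\sum_i a_i^k$. This vector is initially zero, so
$$\nabla f(x^k)=-\sum_{i\in I}a_i^k.\tag{2.3}$$

The first lemma shows that the algorithm can be carried out. It corresponds to [4, Lemma 2.7], and we include a proof along the same lines.

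**Lemma 2.2.** *Every iterate $x^k$ is uniquely defined and belongs to $S$, and $s_i^k\ge0$ on $C_i$ for all $i$ and $k$.*

**Proof.** The assertions hold for $k=0$. Assume them for $k$, and let $i=i_k$. Up to an additive constant, $F_k$ equals $D_f(\cdot,x^k)+s_i^k$, which is at least $D_f(\cdot,x^k)$ on $C_i\cap\operatorname{dom}f$. The lower level sets of $D_f(\cdot,x^k)$ are bounded by (R2), since the one at level zero is $\{x^k\}$. Hence the continuous, strictly convex function $F_k$ has a unique minimum point $x^{k+1}$ on the nonempty closed convex set $C_i\cap\operatorname{dom}f$.

If $x^{k+1}$ were on the boundary of $\operatorname{dom}f$, then by **D5** a short move toward a point of $C_i\cap S$ would decrease $F_k$. So $x^{k+1}\in S$. A short move from $x^{k+1}$ toward any $y\in C_i$ therefore stays in $C_i\cap\operatorname{dom}f$. Since $\nabla F_k(x^{k+1})=-a_i^{k+1}$, minimality gives
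$$0\le\langle\nabla F_k(x^{k+1}),y-x^{k+1}\rangle=s_i^{k+1}(y).$$
The other slacks do not change. □

The second lemma takes the place of all estimates of the dual variables.

**Lemma 2.3.** *Let $K\subseteq R^n$ be convex, let $x^*,y\in K$, and put $d=\frac12(y-x^*)$. If $y\in\operatorname{ri}K$, or if $K$ is polyhedral, then $u+d\in K$ for all $u\in K$ sufficiently close to $x^*$.*

**Proof.** Let $y\in\operatorname{ri}K$. The point $u+2d=y+(u-x^*)$ lies in $\operatorname{aff}K$, and so it lies in $K$ when $u$ is close to $x^*$. By convexity, $u+d\in K$.

Let $K$ be polyhedral, and let $\langle b,x\rangle\le\beta$ be one of its finitely many defining inequalities. If $\langle b,d\rangle\le0$, then $u+d$ satisfies it because $u$ does. If $\langle b,d\rangle>0$, then $\langle b,x^*+d\rangle<\langle b,y\rangle\le\beta$, so $u+d$ satisfies it when $u$ is close to $x^*$. □

## 3. Convergence

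**Theorem 3.1** (Bregman, Censor and Reich [4]). *In addition to the assumptions of Section 2, suppose that for some $I_1\subseteq I$ the sets $C_i$, $i\in I\setminus I_1$, are polyhedral and there is a point*
$$\bar y\in(\operatorname{dom}f)\cap C\cap\bigcap_{i\in I_1}\operatorname{ri}C_i .$$
*Then every sequence $\{x^k\}$ produced by Algorithm 2.1 converges, and its limit is the unique solution of (2.1).*

**Proof.** There are three steps.

*Step 1. The sequence $\{x^k\}$ is bounded, and $D_f(x^{k+1},x^k)\to0$.*

For $y\in\operatorname{dom}f$ let
$$E_k(y)=D_f(y,x^k)+\sum_{i\in I}s_i^k(y).$$
By (2.3) the terms linear in $y$ cancel, so $E_k$ differs from $f$ by a constant. Thus $E_k-E_{k+1}$ is constant, and we may compute it at $x^{k+1}$. There $D_f(\cdot,x^{k+1})$ and $s_{i_k}^{k+1}$ vanish, and the slacks with $i\ne i_k$ cancel. Since $x^{k+1}\in C_{i_k}$, Lemma 2.2 gives
$$E_k(y)-E_{k+1}(y)=D_f(x^{k+1},x^k)+s_{i_k}^k(x^{k+1})\ge D_f(x^{k+1},x^k)\ge 0.\tag{3.1}$$
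All slacks are nonnegative at $\bar y$, so
$$0\le D_f(\bar y,x^k)\le E_k(\bar y)\le E_0(\bar y).$$
Hence $\{x^k\}$ is bounded by **D1**, and summing (3.1) yields $\sum_kD_f(x^{k+1},x^k)\le E_0(\bar y)<\infty$.

*Step 2. Every cluster point $x^*$ of $\{x^k\}$ is feasible.*

Let $x^{k_t}\to x^*$, where $k_t\ge1$, and put $l_t=k_t+T$. By Step 1 and repeated use of **D2**, we have $x^{k_t+j}\to x^*$ for $j=1,\dots,T$.

Each index $i$ is used in at least one of the iterations $k_t,\dots,l_t-1$. Let $u_i^t$ be the point produced by the last of these iterations that uses $i$. It is one of $x^{k_t+1},\dots,x^{l_t}$, and the slack created with it is $s_i^{l_t}$. Therefore
$$u_i^t\in C_i,\qquad s_i^{l_t}(u_i^t)=0,\qquad \lim_{t\to\infty}u_i^t=x^*.\tag{3.2}$$
The sets $C_i$ and $\operatorname{dom}f$ are closed, so $x^*$ is feasible.

*Step 3. Every cluster point $x^*$ solves (2.1).*

Suppose that $f(y)<f(x^*)$ for some feasible $y$. Replace $y$ by $(1-\varepsilon)y+\varepsilon\bar y$ with a small $\varepsilon>0$. By convexity this preserves feasibility and the strict inequality, and by (R1) we now have $y\in\operatorname{ri}C_i$ for all $i\in I_1$.

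Put $d=\frac12(y-x^*)$. By (3.2) and Lemma 2.3, for all large $t$ and all $i\in I$ we have $u_i^t+d\in C_i$. Hence, by Lemma 2.2 and (3.2),
$$0\le s_i^{l_t}(u_i^t+d)=-\langle a_i^{l_t},d\rangle .$$
Summing over $i$ and using (2.3), we obtain $\langle\nabla f(x^{l_t}),y-x^*\rangle\ge0$. The definition of $D_f$ now gives
$$f(y)-f(x^*)=D_f(y,x^{l_t})-D_f(x^*,x^{l_t})+\langle\nabla f(x^{l_t}),y-x^*\rangle\ \ge\ -D_f(x^*,x^{l_t}).$$
The right-hand side tends to $0$ by **D3**, which contradicts $f(y)<f(x^*)$.

By strict convexity, (2.1) has at most one solution. The bounded sequence $\{x^k\}$ thus has exactly one cluster point, namely this solution, and converges to it. □

## 4. Comparisons and geometric interpretation

Our Steps 1 and 2 are a condensed form of Steps 1–3 in [4], whose method goes back to Bregman [3]. The constant $f-E_k$ is the dual value
$$\varphi_k=f(x^k)+\sum_{i\in I}\bigl(\langle a_i^k,x^k\rangle-\alpha_i^k\bigr)$$
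used there. Noticing first that it is a constant lets one evaluation replace the two computations that lead to formulas (3.2) and (3.4) of [4].

The essential difference lies in the proof of optimality, which occupies Steps 4–6 in [4]:

- For $i\in I_1$, the vector $a_i^k$ is decomposed orthogonally, and its component parallel to $\operatorname{aff}C_i$ is shown to be bounded.
- For polyhedral $C_i$, linear programming duality expresses $a_i^k$ through multipliers. The defining inequalities are split into two classes, and the multipliers of one class are shown to be bounded.
- These bounds and complementary slackness give a Lipschitz-type estimate for the slacks, uniform in $k$. This identifies the limit of the dual values, and optimality follows by weak duality.

Lemma 2.3 and our Step 3 replace all three parts. They need no decomposition, duality theorem or uniform estimate, and they do not identify the limit of the dual values.

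The other analyses mentioned in the Introduction prove different theorems. As explained in [4, Section 4], the results of Bauschke and Lewis [1] and Tseng [13] assume co-finiteness and $C\cap S\ne\emptyset$, so neither contains Theorem 3.1. The Euclidean argument of Boyle and Dykstra [2], continued in [8] and by Pang [10], needs no relative interior condition. However, it bounds the corrections by the accumulated step lengths and uses the square summability of those lengths, and both facts come from the quadratic nature of the objective. Wang and Pong [15], also in the Euclidean case, handle unbounded dual sequences through the theory of asymptotically well-behaved functions, under a relative interior condition on all the sets.

The general idea of testing a cluster point of a dual ascent method against feasible directions is not ours; see the work of Tseng and Bertsekas [14] on linear constraints, and compare [13]. Nor do we claim novelty for Lemma 2.3 as a fact about convex sets. Our contribution is to apply it at the points $u_i^t$ and combine it with **D3**, which gives the whole theorem of [4], boundary solutions included.

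Geometrically, $a_i^{l_t}$ is an outer normal to $C_i$ at $u_i^t$. The $m$ base points may differ, but they all approach $x^*$, and eventually the same vector $d$ can be laid off from each of them without leaving the corresponding set. So $d$ makes a right or obtuse angle with every nonzero normal, and its inner product with their sum $-\nabla f(x^{l_t})$ is nonpositive. The lengths of the normals play no role. They can indeed be unbounded: if $f(x)=\sum_j(x_j\ln x_j-x_j)$ and the solution has a zero coordinate, then $\|\sum_ia_i^k\|=\|\nabla f(x^k)\|\to\infty$.

We end with two remarks, neither of which is needed for Theorem 3.1.

**Remark 4.1.** The proof allows both kinds of constraint to occur within one set. Keep the assumptions of Section 2, and suppose that $C_i=K_i\cap P_i$, with $K_i$ convex and $P_i$ polyhedral, and that some feasible $\bar y$ lies in every $\operatorname{ri}K_i$. Then the conclusion of Theorem 3.1 still holds. In Step 3 the modified point $y$ lies in every $\operatorname{ri}K_i$, and Lemma 2.3 applies to $K_i$ and to $P_i$ separately.

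**Remark 4.2.** The proof in [4] also shows that $\varphi_k\to f(x^*)$ under the hypotheses of Theorem 3.1, although this is not part of the statement. It can be recovered as follows. Put $z=\frac12(x^*+\bar y)$ and fix $\lambda>0$. For large $t$ we have $z+\lambda(u_i^t-x^*)\in C_i$. For $i\in I_1$ this holds because $z\in\operatorname{ri}C_i$. For polyhedral $C_i$ it holds because a defining inequality that is tight at $z$ is also tight at $x^*$, while the others remain strict near $z$. Evaluating $s_i^{l_t}$ at this point, and using (3.1) and (3.2), gives
$$0\le\lambda\, s_i^{l_t}(x^*)\le s_i^{l_t}(z)\le E_0(z).$$
As $\lambda$ is arbitrary, $s_i^{l_t}(x^*)\to0$. By **D3**, the nonincreasing sequence $E_k(x^*)=f(x^*)-\varphi_k$ therefore tends to $0$.

## References

[1] H. H. Bauschke, A. S. Lewis: Dykstra's algorithm with Bregman projections: a convergence proof, Optimization 48 (2000) 409–427.

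[2] J. P. Boyle, R. L. Dykstra: A method for finding projections onto the intersection of convex sets in Hilbert spaces, in: Advances in Order Restricted Statistical Inference, Lecture Notes in Statistics 37, Springer, Berlin (1986) 28–47.

[3] L. M. Bregman: The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Computational Mathematics and Mathematical Physics 7 (1967) 200–217.

[4] L. M. Bregman, Y. Censor, S. Reich: Dykstra's algorithm as the nonlinear extension of Bregman's optimization method, Journal of Convex Analysis 6 (1999) 319–333.

[5] Y. Censor, A. Lent: An iterative row-action method for interval convex programming, Journal of Optimization Theory and Applications 34 (1981) 321–353.

[6] Y. Censor, S. Reich: The Dykstra algorithm with Bregman projections, Communications in Applied Analysis 2 (1998) 407–419.

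[7] R. L. Dykstra: An algorithm for restricted least squares regression, Journal of the American Statistical Association 78 (1983) 837–842.

[8] N. Gaffke, R. Mathar: A cyclic projection algorithm via duality, Metrika 36 (1989) 29–54.

[9] S.-P. Han: A successive projection method, Mathematical Programming 40 (1988) 1–14.

[10] C. H. J. Pang: Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions, arXiv:1709.09499 (2017).

[11] P. Pinto, N. Pischke: On Dykstra's algorithm with Bregman projections, Oberwolfach Preprint OWP 2024-04 (2024).

[12] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

[13] P. Tseng: Dual coordinate ascent methods for non-strictly convex minimization, Mathematical Programming 59 (1993) 231–247.

[14] P. Tseng, D. P. Bertsekas: Relaxation methods for problems with strictly convex costs and linear constraints, Mathematics of Operations Research 16 (1991) 462–481.

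[15] X. Wang, T. K. Pong: Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026 (2023).
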